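# The Size of a Consensus: A Square-Root Law for Graphical Models of Group Belief

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ agents describes its belief about $m$ binary events by a Bayesian network with a bounded number of parents per event. We ask how large a graphical model over the same events must be if its logarithmic score is never to trail the best agent's by more than $\varepsilon$ bits per event. No form is imposed on the aggregation rule. For fixed $0<\varepsilon<1/2$ and $m\ge(4/\varepsilon)\log n$, we prove that a Markov network with potentials on $O(\sqrt n)$ events, and $m2^{O(\sqrt n)}$ table entries in all, suffices however the agents' graphs differ. The order $\sqrt n$ is necessary in the worst case, even when the score need only be good on average. A consensus Bayesian network needs, in the worst case, families of $\Theta(\log n)$ events when the agents share a graph, $\Theta(n\log n)$ when they share only an ordering, and $\Theta(m)$ otherwise. The last lower bound allows the agents a number of parents depending on $\varepsilon$. The others need at most three.

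## 1 Introduction

Imagine that a hospital asks a panel of specialists to model a thousand symptoms and disorders. Each specialist returns a sparse Bayesian network. They disagree about the numbers, about the arcs, and sometimes about which event causes which. The hospital wants one model of manageable size that predicts nearly as well as whichever specialist turns out to be right. Does such a model exist?

Pennock and Wellman [1999] raised the general question of whether a group's belief can be encoded as concisely as an individual's. Their answers concern exact preservation of structure under axioms on the aggregation rule. They found that Bayesian network structure cannot be preserved under their axioms, whereas geometric averaging preserves Markov structure. Neither finding settles the hospital's problem. A consensus that gains a few arcs may still be compact, and a geometric average may predict badly according to every member of the panel.

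This paper determines the size of an accurate consensus. We call a consensus *inclusive* if, in every state, its logarithmic score is within $\varepsilon$ bits per event of every agent's. The *width* of a model is the largest number of events in any one of its tables. Models contain no hidden variables.

**Theorem 1** *Fix $0<\varepsilon<1/2$ and a constant $q$ that is sufficiently large in terms of $\varepsilon$. Let $n\ge2$ agents hold Bayesian networks over $m\ge(4/\varepsilon)\log n$ binary events, with at most $q$ parents per event. In the worst case, the least width of an inclusive consensus is as follows.*

| The agents share | Consensus Bayesian network | Consensus Markov network |
|---|---|---|
| a graph | $\Theta(\log n)$ | $\Theta(\log n)$ |
| a topological ordering | $\Theta(n\log n)$ | $\Theta(\sqrt n)$ |
| nothing | $\Theta(m)$ | $\Theta(\sqrt n)$ |

*The entries in $n$ are worst cases over $m$ as well. The entry $\Theta(m)$ holds for each fixed $n$. Every entry, except possibly the Markov entry of the middle row, is unchanged if we require only that the average Kullback–Leibler divergence from the agents to the consensus be at most $\varepsilon m$.*

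Thus any fixed group has an inclusive Markov network of size linear in $m$, while even two agents can force every inclusive Bayesian network to have size exponential in $m$.

Section 2 gives definitions and reviews earlier work. Section 3 treats Bayesian networks, and identifies the optimal loss, $1-1/n$ bits per event, when orderings conflict. Section 4 constructs the consensus Markov network. Section 5 shows that its width is optimal and completes the proof of Theorem 1.

## 2 Background: Pools, Networks, and Inclusive Consensus

Section 2.1 states the accuracy requirements. Section 2.2 describes the representations and related work.

### 2.1 Opinion pools and inclusiveness properties

We index the events by $1,\dots,m$ and write a state as $\omega\in\{0,1\}^m$. The agents' beliefs are $\Pr_1,\dots,\Pr_n$, and the consensus is $\Pr_0$. Logarithms are binary, $H$ is entropy, and $h_2$ is the binary entropy function. The *loss* of the consensus under a distribution $\mu$ is

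$$\mathcal L(\mu)=\mathbb E_\mu[-\log{\Pr}_0(\omega)]=H(\mu)+\mathrm{KL}(\mu\,\|\,{\Pr}_0).$$

The linear opinion pool (LinOP) is the arithmetic mean of the agents' beliefs, and the logarithmic opinion pool (LogOP) is their normalized geometric mean [Genest and Zidek, 1986]. Impossibility results in this area commonly assume that a pool acts state by state [Genest and Wagner, 1987] or table by table [Pennock and Wellman, 1999]. We constrain only the accuracy of the result.

**Property 1 (Inclusiveness (INC))** *For every agent $i$ and state $\omega$, $\Pr_0(\omega)\ge2^{-\varepsilon m}\Pr_i(\omega)$.*

**Property 2 (Average inclusiveness (AINC))** $\frac1n\sum_i\mathrm{KL}(\Pr_i\|\Pr_0)\le\varepsilon m$.

INC is the usual regret criterion for logarithmic loss [Cesa-Bianchi and Lugosi, 2006], and it implies AINC. The average in AINC differs from $\mathrm{KL}(\mathrm{LinOP}\|\Pr_0)$ by at most $\log n$, so AINC essentially asks for an approximation to the LinOP. The LinOP itself satisfies INC with $\varepsilon=(\log n)/m$. The uniform distribution, which ignores everyone, satisfies it with $\varepsilon=1$.

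### 2.2 Graphical models and earlier work

A *Bayesian network* (BN) is a product of conditional probability tables (CPTs), one for each *family*, that is, an event together with its parents in an acyclic graph. We write $\Pr_i(\omega)=\prod_jp_{ij}(\omega)$, where $p_{ij}(\omega)$ is the entry that $\omega$ selects in agent $i$'s CPT for event $j$. Each event has at most $q$ parents in each agent's graph, where $q\ge1$.

A *Markov network* (MN) is a normalized product of nonnegative tables, called potentials. We allow potentials on any complete subsets of the graph, not just maximal cliques. The *size* of a model is its total number of table entries. A BN of width $d$ is also an MN of width $d$, and a model of width $d$ has size at least $2^d$.

**Lemma 1** *Let $\Pr_0$ be an MN of width at most $d$. If $\mu$ and $\nu$ have the same marginals on every set of at most $d$ events, then $\mathcal L(\mu)=\mathcal L(\nu)\ge H(\nu)$.*

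**Proof.** The function $-\log\Pr_0$ is a sum of terms, each bounded below and depending on at most $d$ events. The inequality holds because divergence is nonnegative. □

Most work on combining BNs seeks a graph that represents every input exactly. Matzkevich and Abramson [1992] fuse graphs by reversing arcs, and Peña [2011] proves that finding a smallest consensus graph is NP-hard. Pennock and Wellman [1999] represent the LogOP on the union of the moralized graphs, and observe that the LinOP generally needs a complete graph.

Two results anticipate the idea that one MN can accommodate several beliefs. Israel [1979] shows that finitely many ergodic states of a lattice system are equilibria of a single interaction, which may have infinite range. Kahle [2010] shows that a distribution on fewer than $2^d$ states is a limit of MNs of width $d$. In our terms, this treats agents who are certain of the state.

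The square root comes from polynomial approximation of the OR function [Linial and Nisan, 1990, Nisan and Szegedy, 1994]. Bogdanov et al. [2016] develop the connection between such approximation and distributions with equal small marginals. Our upper bound adapts the search recursion of Høyer et al. [2003], and our strongest Markov lower bound uses the private circuits of Ishai et al. [2003].

## 3 Consensus Bayesian Networks: Constructions and Impossibility

Section 3.1 considers agents with a common ordering, and Section 3.2 agents without one.

### 3.1 A shared graph or ordering

**Example 1 (The LogOP is not inclusive)**

Two agents regard all events as independent. One gives each event probability $0.9$, and the other $0.1$. The equally weighted LogOP is uniform, and so is the result of averaging within each CPT. The divergence from either agent is $(1-h_2(0.1))m\approx0.53m$. The shared graph survives, but neither agent's information does. □

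A remedy is to average within small blocks of events. The next lemma is the familiar sequential form of a Bayesian mixture.

**Lemma 2** *Order the events and partition them into blocks. For each block $I$, let each of $n_I$ forecasters supply a CPT $r_{fj}$ for every $j\in I$, conditioned on events preceding $j$. Then*

$${\Pr}_0(\omega)=\prod_I\frac1{n_I}\sum_{f=1}^{n_I}\prod_{j\in I}r_{fj}(\omega)\tag{1}$$

*is a BN. The family of an event in $I$ lies within the union of the families supplied for $I$.*

**Proof.** Give $j\in I$ the CPT $\sum_fw_fr_{fj}$, where the weights sum to one and $w_f$ is proportional to the product of $r_{ft}$ over the events $t\in I$ preceding $j$. If all these products vanish, use equal weights. The CPTs of each block telescope to its factor in (1). □

**Proposition 1** *Let $k=\lceil(\log n)/\varepsilon\rceil\le m$. If the agents share an ordering, some BN of width at most $2k(1+nq)$ satisfies INC. If they share a graph, width $2k(1+q)$ suffices.*

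**Proof.** Use $\lfloor m/k\rfloor$ blocks of fewer than $2k$ events each, with the agents as forecasters. Then $\Pr_0\ge n^{-m/k}\Pr_i\ge2^{-\varepsilon m}\Pr_i$. □

With a shared graph, the size is $m\,n^{O(q/\varepsilon)}$. The logarithmic width cannot be avoided in general.

**Proposition 2** *Fix $0<\varepsilon<1/2$. For large $n$ and $m=\lceil(4/\varepsilon)\log n\rceil$, there are $n$ agents sharing the empty graph for which every MN satisfying AINC has width $\Omega(\log n)$.*

**Proof.** Let $k=\lfloor\log n\rfloor$ and $d=\lfloor cm\rfloor$, where $c<1/2$ and $h_2(c)=\varepsilon/8$. Since $\sum_{s<d}\binom ms\le2^{\varepsilon m/8}<2^k$, we can greedily choose $g_1,\dots,g_m\in\mathbb F_2^k$ so that any $d$ are linearly independent. For each $z\in\mathbb F_2^k$, let one agent be certain that $\omega_j=g_j\cdot z$ for all $j$. Any remaining agents repeat one of these beliefs.

The mixture of the first $2^k$ beliefs is uniform on every $d$ events. By Lemma 1, their average loss is at least $m$ when the width is at most $d$. These agents have zero entropy and form a majority, so AINC fails. □

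The next example supplies both lower bounds for a shared ordering.

**Example 2 (A disputed cause)**

Let $0<\gamma<1$, let $k\ge(45n\lceil n/\gamma\rceil)^2$, and put $M=\lceil n/\gamma\rceil k$. There is an $M\times k$ matrix $G$ over $\mathbb F_2$, with at most three ones per row, in which any $n^2$ rows are independent. To see this, take each row to be the sum of three independent random unit vectors. A given $t$ rows sum to zero only if their $3t$ unit vectors can be matched in equal pairs. The probability of a dependency among at most $n^2$ rows is therefore at most

$$\sum_{t=1}^{n^2}\Big(\frac{eM}t\Big)^t\Big(\frac{3t}k\Big)^{3t/2}\le\sum_{t\ge1}3^{-t}<1.$$

The events consist of blocks $Y_1,\dots,Y_n$ of $k$ events each, followed by a block $X$ of $M$ events. Agent $b$ believes that the $Y$ events are independent fair coins and that $X=GY_b$. The agents share an ordering and use at most three parents. Each belief is uniform on $2^{nk}$ states, and $nk\le\gamma m$. □

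**Proposition 3** *For the agents of Example 2, every BN of width $d$ satisfies*

$$\frac1n\sum_b\mathrm{KL}({\Pr}_b\|{\Pr}_0)\ge\Big(1-\gamma-\frac{2d}{n\log n}-\frac2{\sqrt n}\Big)m.$$

**Proof.** We may assume $d\le n^2$, since otherwise the bound is negative. Consider the family $F$ of an event $v$. Let $J$ be the set of agents $b$ with $|F\cap Y_b|\le\frac12\log n$. Then $|J|\ge n-2d/\log n$, and we may again assume that this is positive.

Write $x$ and $y_b$ for the outcomes on $F\cap X$ and $F\cap Y_b$. Every agent regards $x$ as uniform. Hence the density of agent $b$'s marginal on $F$, relative to the uniform distribution, is $f_b=2^{|F\cap Y_b|}\Pr_b(y_b|x)$. Under the uniform distribution and given $x$, the $f_b$ are independent with mean one. For $b\in J$ they are at most $\sqrt n$. Their average $\bar f$ over $J$ therefore satisfies $\mathbb E\bar f^2\le1+\sqrt n/|J|$.

By Jensen's inequality, the mixture with density $\bar f$ has divergence at most $\log\mathbb E\bar f^2\le2\sqrt n/|J|$ from uniform. Under this mixture, the entropy of $v$ given its parents is thus at least $1-2\sqrt n/|J|$. So the CPT of $v$ contributes at least $|J|-2\sqrt n$ to the total loss of the agents in $J$, and a nonnegative amount to that of the others. Sum over $v$, divide by $n$, and subtract the entropy $nk\le\gamma m$. □

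### 3.2 Conflicting orderings

Agents without a common ordering can always take turns.

**Proposition 4** *For any $n$ agents and any $\gamma>0$, some BN of width at most $\lceil1/\gamma\rceil(q+1)$ satisfies INC with $\varepsilon=1-1/n+\gamma+(n+1)/m$.*

**Proof.** In rotation, each agent claims the first unclaimed event in its own topological ordering. Order the events as they are claimed. Each event then follows its parents in its owner's graph, and each agent owns at least $m/n-1$ events.

Split each agent's events into blocks of at most $\lceil1/\gamma\rceil$ events, using at most $\gamma m+n$ blocks in all. Apply Lemma 2 with two forecasters per block, the owner and a fair coin. Relative to any agent, the consensus loses at most one bit per block, plus one bit per event owned by someone else. □

This procedure gives each agent a say on only a $1/n$ fraction of the events. We now show that, in the worst case, no compact BN does better.

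Partition the events into *layers* $Z_1,\dots,Z_T$, each containing at least $\eta m$ events. Given a topological ordering of a consensus BN, let $D_s$ be the last $\lceil\eta m\rceil$ events of $Z_s$. Call $v\in Z_t$ *early* if it precedes all of $D_s$ for some $s<t$, and *late* otherwise. The next lemma constructs a belief under which almost no early event can be predicted.

**Lemma 3** *Fix $T\ge2$ and $0<\eta<1$. There are $q$ and $c>0$ with the following property. For all large $m$ and any such layers, there is a strictly positive BN $\Pr$, with at most $q$ parents per event and $H(\Pr)\le\eta m$, such that every consensus BN of width at most $cm$ satisfies*

$$\mathcal L(\Pr)\ge(1-\eta)m-\#\{\text{late events}\}.$$

**Proof.** Choose $\tau\in(0,1)$ with $h_2(\tau/2)\le\eta/2$. Put $\kappa=\tau\eta/2$ and $R=\lceil3/\kappa\rceil+1$. Choose $\beta>0$ with $2RT\beta\le\eta/2$ and $Rh_2(2R\beta)\le1$, and then $w$ with $e^{-w\beta}\le2^{-R}$. Finally, put $q=\lceil2w/\eta\rceil$ and $c=\beta/(q+1)^T$.

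*The graph.* Include each arc from a lower layer to a higher layer independently with probability $w/m$. For nonempty $D\subseteq Z_s$, let $K(D)$ consist of the sets $U\subseteq Z_{>s}$ into which every event of $D$ sends an even number of arcs. This is a vector space under symmetric difference. Let $E(D)$ be the union of its members of size at most $\beta m$. We claim that, with probability at least $1-2^{-m}$,

$$|E(D)|\le2R\beta m\quad\text{whenever }|D|\ge\kappa m.\tag{2}$$

Suppose that (2) fails for $D$. We construct disjoint sets $V_1,\dots,V_R$ in turn. At stage $r$, select members of $K(D)$ of size at most $\beta m$ until they cover at least $\beta m$ events outside $V_1\cup\dots\cup V_{r-1}$. Let $V_r$ consist of these new events. Then $|V_r|\le2\beta m$, so all $R$ stages can be completed.

A random sum of the members selected at stage $r$ contains each event of $V_r$ with probability $1/2$. Some such sum $U_r$ therefore contains at least $\beta m/2$ events of $V_r$. Since $U_r\subseteq V_1\cup\dots\cup V_r$, each $U_r$ has size at most $2R\beta m$, and every nonempty sum of the $U_r$ has size at least $\beta m/2$.

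For a fixed tuple with these two properties, an event of $Z_s$ sends an even number of arcs into every $U_r$ with probability

$$2^{-R}\sum_{I\subseteq\{1,\dots,R\}}(1-2w/m)^{|\sum_{r\in I}U_r|}\le2^{-R}+e^{-w\beta}\le2^{1-R}.$$

Different events of $Z_s$ do so independently. There are at most $2^m$ choices of $D$ and at most $2^{Rh_2(2R\beta)m}\le2^m$ tuples. So (2) fails with probability at most $2^{2m-(R-1)\kappa m}\le2^{-m}$. The expected number of arcs is at most $wm/2$, so we can fix a graph that satisfies (2) and has at most $wm$ arcs.

*The belief.* At most $\eta m/2$ events have more than $q$ incoming arcs. Make these parentless fair coins. Every other event takes the tails of its incoming arcs as parents. Independently, it is a fresh fair coin with probability $\tau$, and otherwise the parity of its parents. This belief is strictly positive, and its entropy is at most $\eta m/2+h_2(\tau/2)m\le\eta m$.

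Let $\Phi$ be the random set of events decided by coins. Given $\Phi$, the state is uniform on the subspace defined by $\chi_u\cdot\omega=0$ for $u\notin\Phi$, where $\chi_u\in\mathbb F_2^m$ indicates the family of $u$.

*The loss.* Fix a consensus BN of width at most $cm$. Given $\Phi$, an event is either uniform given its consensus parents, or a linear function of them. In the second case, call it *determined*. The loss at a CPT is at least the conditional entropy of its event, and conditioning on $\Phi$ cannot increase that entropy. Hence

$$\mathcal L(\Pr)\ge m-\mathbb E\,\#\{\text{determined events}\}.\tag{3}$$

By Hoeffding's inequality, with probability at least $1-\eta/2$ we have $|D_s\cap\Phi|\ge\kappa m$ for every $s$. Fix such a $\Phi$.

For each determined $v$ there is a set $U^v$, disjoint from $\Phi$, such that the support of $z^v=\sum_{u\in U^v}\chi_u$ contains $v$ and lies in the consensus family of $v$. Each member of $U^v$ is either in that support or a parent, in $\Pr$, of a member in a higher layer. Downward induction on the layers gives $|U^v|\le(q+1)^Tcm=\beta m$.

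Fix $s$, and consider the determined events $v\in Z_{>s}$ that precede all of $D_s$. Each $z^v$ vanishes on $D_s$. An event of $D_s\cap\Phi$ is not in $U^v$, so it must send an even number of arcs into $U^v$. Thus $U^v\cap Z_{>s}$ belongs to $K(D_s\cap\Phi)$ and is contained in $E(D_s\cap\Phi)$.

The restriction of $z^v$ to $Z_{>s}$ is a linear function of $U^v\cap Z_{>s}$. These restrictions are linearly independent, because their last events $v$ in the consensus ordering are distinct. By (2), there are at most $2R\beta m$ of them. Summing over $s$, at most $\eta m/2$ early events are determined. The excluded choices of $\Phi$ add at most $\eta m/2$ to the expectation in (3), and the lemma follows. □

**Proposition 5** *For every $n\ge2$ and $0<\gamma<1$, there are $q$ and $c>0$ with the following property. For all large $m$, there are $n$ strictly positive BNs, with at most $q$ parents per event, such that every BN of width at most $cm$ satisfies*

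$$\frac1n\sum_i\mathrm{KL}({\Pr}_i\|{\Pr}_0)\ge\Big(1-\frac1n-\gamma\Big)m.$$

**Proof.** Take $T\ge3n/\gamma$ and $\eta=T^{-3}$. Assign events to agent $i$'s layers by the $i$th least significant digit of their indices in base $T$. For large $m$, each layer has at least $\eta m$ events, and two layers of different agents meet in at most $2m/T^2$ events. Give each agent the belief from Lemma 3.

Fix a consensus ordering and two agents. Their layers divide the events into $T^2$ cells $(a,b)$. Call a cell *heavy* if at least $\eta m$ of its events are late for both agents.

Two heavy cells cannot satisfy $a<a'$ and $b>b'$. Otherwise, let $v$ be the first doubly late event in their union, and suppose by symmetry that it lies in $(a',b')$. At least $\eta m$ events of cell $(a,b)$ follow $v$. They lie in the first agent's layer $a<a'$, so $v$ is early for that agent, a contradiction.

Heavy cells therefore have distinct values of $a+b$, and there are fewer than $2T$ of them. The number of doubly late events is at most $2T\cdot2m/T^2+T^2\eta m=5m/T$. Since $x\le1+\binom x2$ for integers $x\ge0$, the agents' counts of late events total at most $m+\binom n2\,5m/T$. By Lemma 3, the average divergence is at least

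$$\Big(1-2\eta-\frac1n-\frac{5(n-1)}{2T}\Big)m\ge\Big(1-\frac1n-\gamma\Big)m.\qquad\square$$

## 4 Inclusive Consensus Markov Networks

The obstruction in Section 3.2 is the need for a single ordering, which an MN does not have. We construct an MN whose score tracks the largest of the agents' scores. Each score is a sum of local terms, so the main task is to approximate a maximum by a polynomial of low degree.

Let $\|F\|$ be the sum of the absolute values of a polynomial's coefficients. Say that $F$ has *cost* at most $C$ if $\deg F\le C$ and $\|F\|\le2^C$. Cost bounds add under multiplication and are preserved by averaging.

**Lemma 4 (Adapted from [Høyer et al., 2003])** *Let $1/\delta\ge2$ be an integer. Some polynomial $F$ of cost $O(\sqrt n\,\delta^{-2}\log^2(1/\delta))$ satisfies $|F(y)-\max_iy_i|\le3\delta$ on $[0,1]^n$.*

**Proof.** Put $R=\lceil8\ln(1/\delta)\rceil$, $\eta=\delta/(2R)$, $N=\lceil\delta^{-2}\ln(18/\eta)\rceil$, and $K=\lceil\log_9n\rceil$. Fix a threshold $t$. Let $b_k(x)$ be the probability that at least a fraction $t$ of $(k+1)N$ independent coins of bias $x$ land heads. This polynomial has cost at most $2(k+1)N$. By Hoeffding's inequality, it is within $\eta18^{-k}$ of zero when $x\le t-\delta$, and within $\eta18^{-k}$ of one when $x\ge t+\delta$.

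For $0\le k\le K$, define recursively

$$u_k=\prod_{s<k}(3-4u_s)^2\cdot\frac1n\sum_{i=1}^n\prod_{s\le k}b_s(y_i),$$

and put $g_t=1-\prod_{k=0}^K(1-u_k)^R$. We have $u_0\in[0,1]$ and $0\le u_{k+1}\le u_k(3-4u_k)^2$. The identity $1-u(3-4u)^2=(1-u)(1-4u)^2$ then shows that every $u_k$, and hence $g_t$, lies in $[0,1]$.

If every $y_i\le t-\delta$, then $u_k\le9^k\eta18^{-k}$, so $g_t\le2R\eta=\delta$.

If some $y_i\ge t+\delta$, then $\sum_ku_k\ge1/8$. For otherwise, using $(3-4u)^2\ge9(1-8u/3)$, we would obtain

$$u_K\ge9^K\Big(1-\frac83\sum_{s<K}u_s\Big)\frac{1-2\eta}n\ge\frac13,$$

a contradiction. Thus $g_t\ge1-e^{-R/8}\ge1-\delta$.

Let $F$ be the average of $g_t$ over $t=\delta,2\delta,\dots,1$, and write $y^*=\max_iy_i$. At least $y^*/\delta-2$ thresholds satisfy $t+\delta\le y^*$, and at most $y^*/\delta+1$ satisfy $t-\delta<y^*$. Hence $y^*-3\delta\le F\le y^*+2\delta$.

Finally, $u_k$ has cost at most

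$$C_k=\sum_{s<k}(2C_s+6)+\sum_{s\le k}2(s+1)N.$$

Here $C_0=2N$ and $C_k=3C_{k-1}+6+2(k+1)N$, so $C_k=O(3^kN)$. The cost of $F$ is therefore $O(R3^KN)=O(RN\sqrt n)$. □

Substituting the agents' scores into $F$ gives small potentials, but too many of them. We thin them by sampling, as Bruck and Smolensky [1992] do for threshold polynomials.

**Proposition 6** *Let $0<\varepsilon<1$ and $m\ge(4/\varepsilon)\log n$. For any $n$ BNs with at most $q$ parents per event, some MN satisfying INC has width at most $W$ and size at most $m2^W$, where*

$$W=O\big(q\sqrt n\,\varepsilon^{-2}\log^4(2/\varepsilon)\big).$$

**Proof.** Put $\tau=\varepsilon/8$, $B=\log(2/\tau)$, and $\delta=1/\lceil16B/\varepsilon\rceil$. Smooth each CPT to $\tilde p_{ij}=(1-\tau)p_{ij}+\tau/2$. The resulting beliefs satisfy $\widetilde{\Pr}_i\ge2^{-\varepsilon m/4}\Pr_i$. Define

$$y_{ij}(\omega)=1+\frac{\log\tilde p_{ij}(\omega)}B\in[0,1],\qquad y_i=\frac1m\sum_jy_{ij},$$

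so that $\widetilde{\Pr}_i=2^{Bm(y_i-1)}$.

Let $F$ be the polynomial of Lemma 4, and $C$ its cost bound. Choose a monomial $a\,y_{i_1}\cdots y_{i_s}$ of $F$ with probability $|a|/\|F\|$, and choose $j_1,\dots,j_s$ independently and uniformly. The random function

$$\xi(\omega)=\operatorname{sign}(a)\,\|F\|\prod_{r=1}^sy_{i_rj_r}(\omega)$$

depends on at most $C(q+1)$ events, has absolute value at most $2^C$, and has mean $F(y(\omega))$.

Let $\bar\xi$ be the average of $\lceil4^{C+1}m/\delta^2\rceil$ independent copies. For each $\omega$, Hoeffding's inequality bounds the probability that $|\bar\xi(\omega)-F(y(\omega))|>\delta$ by $2e^{-2m}$. Since $2^m\cdot2e^{-2m}<1$, some sample satisfies $|\bar\xi-\max_iy_i|\le4\delta$ in every state.

Take $\Pr_0$ proportional to $\Psi=2^{Bm(\bar\xi-1)}$. This is an MN with one potential per sampled function, and it has the stated width and size. Moreover, $\Psi$ is within a factor $2^{4\delta Bm}$ of $\max_i\widetilde{\Pr}_i$, so $\sum_\omega\Psi(\omega)\le n2^{4\delta Bm}$. Therefore

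$${\Pr}_0\ge\frac{2^{-8\delta Bm}}n\,\widetilde{\Pr}_i\ge2^{-\varepsilon m/2-\varepsilon m/4-\varepsilon m/4}\,{\Pr}_i.\qquad\square$$

The potentials are formed directly from the agents' CPT entries. Writing them down requires neither probabilistic inference nor the normalizing constant.

## 5 The Square Root Is Necessary

We use A. A. Markov's inequality: a real polynomial $Q$ of degree at most $d$ satisfies

$$\max_{[0,1]}|Q'|\le2d^2\max_{[0,1]}|Q|.\tag{4}$$

### 5.1 Inclusiveness in every state

In Example 2, several agents can be right at once. A consensus must give such a state nearly the same score whether one agent is right or many are. This is how the OR function enters.

**Proposition 7** *For the agents of Example 2, with $\varepsilon+\gamma<1$, every MN satisfying INC has width at least $\sqrt{(1-\varepsilon-\gamma)n}$.*

**Proof.** We may assume that the width $d$ is less than $n$. For $S\subseteq\{1,\dots,n\}$, define $\mu_S$ as follows. Draw $z\in\mathbb F_2^k$ uniformly, set $X=Gz$ and $Y_b=z$ for $b\in S$, and draw the other blocks independently and uniformly. Put $\Lambda(S)=\mathcal L(\mu_S)$.

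For $b\in S$, the support of $\mu_S$ lies in that of $\Pr_b$. So INC gives $0\le\Lambda(S)\le(\varepsilon+\gamma)m$ whenever $S\ne\emptyset$. On the other hand, $\mu_\emptyset$ is uniform on every $d$ events, so $\Lambda(\emptyset)\ge m$ by Lemma 1.

The marginal of $\mu_S$ on a potential depends only on which of the blocks it touches have indices in $S$. Thus $\Lambda$ is a sum of functions of at most $d$ membership indicators. It is finite at $\emptyset$, because each potential has the same marginal under $\mu_\emptyset$ as under $\mu_{\{b\}}$ for an untouched block $Y_b$.

Let $Q(\theta)$ be the mean of $\Lambda(S)$ when each index belongs to $S$ independently with probability $\theta$. Then $Q$ has degree at most $d$, and $0\le Q\le Q(0)$ on $[0,1]$. Also

$$-Q'(0)=\sum_b\big(\Lambda(\emptyset)-\Lambda(\{b\})\big)\ge n(1-\varepsilon-\gamma)Q(0).$$

Applying (4) to $Q-Q(0)/2$ gives $|Q'(0)|\le d^2Q(0)$. □

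### 5.2 Inclusiveness on average

That proof uses states to which the agents give very little probability. For AINC, the agents must themselves believe that $S$ is drawn with a random rate $\theta$, and no small potential may be able to read $\theta$. Yet every variable in an agent's BN is visible. We resolve this by storing the rate in secret shares and computing with it reversibly.

We use a theorem of Shende et al. [2003]: every even permutation of $\{0,1\}^r$ is a product of $O(r2^r)$ gates of the forms $x\leftarrow x+1$, $x\leftarrow x+y$, and $x\leftarrow x+yz$, acting on distinct bits over $\mathbb F_2$, with no additional bits.

**Proposition 8** *Let $0<\gamma<1/5$ and $n\ge18/\gamma$. There are $n$ BNs, with at most three parents per event and with $m$ polynomial in $n/\gamma$, such that every MN of width at most $\sqrt{\gamma n/18}$ satisfies*

$$\frac1n\sum_b\mathrm{KL}({\Pr}_b\|{\Pr}_0)\ge(1-5\gamma)m.$$

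**Proof.** Put $d=\lfloor\sqrt{\gamma n/18}\rfloor$ and $\rho=d^2/n$. Let $L=2^a$ satisfy $n\le L<2n$, and define rates

$$\theta_\ell=\frac{L+(L-1)\ell}{L^2},\qquad\ell=-1,0,\dots,L.$$

*Weights for the rates.* For a polynomial $Q$ of degree at most $d$, write $Q_1=Q+(1-\theta)Q'/n$ and $A=\max_{[0,1]}|Q|$. By (4), $|Q_1-Q|\le2\rho A$ on $[0,1]$. Every point of $[0,1]$ is within $2/L$ of some $\theta_\ell$ with $\ell\ge1$, and $\theta_0=1/L$. Using (4) again,

$$\max_{\ell\ge1}|Q_1(\theta_\ell)|\ge(1-6\rho)A\ge A/2,\qquad|Q(0)-Q_1(\theta_0)|\le4\rho A.$$

Thus $Q(0)-Q_1(\theta_0)$ is a linear functional of the vector $(Q_1(\theta_\ell))_{\ell\ge1}$, of norm at most $8\rho$ with respect to the maximum norm. Extend it to $\mathbb R^L$ by the Hahn–Banach theorem, and let $w_\ell$ be the absolute values of its coefficients. Then $\sum_\ell w_\ell\le8\rho$ and, whenever $Q_1\ge0$ on $[0,1]$,

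$$Q(0)\le Q_1(\theta_0)+\sum_{\ell=1}^Lw_\ell\,Q_1(\theta_\ell).\tag{5}$$

*A reversible coin.* Assign a level to each of the $L^3$ strings $t\in\{0,1\}^{3a}$. For $\ell\ge1$, give level $\ell$ to $n_\ell=\lceil L^3w_\ell/\ell\rceil$ strings. Give level $-1$ to $\sum_{\ell\ge1}\ell n_\ell\le(8\rho+1/L)L^3\le9\rho L^3$ strings. Give level $0$ to the rest, which form a fraction at least $1-18\rho\ge1-\gamma$. The levels sum to zero.

For $t$ of level $\ell$, assign an output in $\{0,1\}^a$ to each $U\in\{0,1\}^{2a}$, using the all-ones output $L+(L-1)\ell$ times and every other output $L-\ell$ times. Over all pairs $(t,U)$, each output occurs exactly $L^4$ times. The output is therefore given by the first $a$ bits of a permutation of $\{0,1\}^{5a}$. Appending an idle bit to $U$ makes the permutation even, so it has a reversible circuit of size polynomial in $n$.

Draw $t$ and $U_1,\dots,U_n$ independently and uniformly. Let $o_b$ be the output on $(t,U_b)$, and let $S$ be the set of $b$ for which $o_b$ is all ones. Given $t$ of level $\ell$, indices belong to $S$ independently with probability $\theta_\ell$. Given $t$ and $S$, the outputs with $b\notin S$ are independent and uniform on the other $L-1$ values.

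*Concealing the rate.* We use a reversible form of the masking scheme of Ishai et al. [2003]. Store each input bit as the sum of $2d+1$ *shares*, uniform subject to that sum, with the $i$th share held by *party* $i$. The $n$ circuits start from the same shares of $t$ and then run separately.

Implement $x\leftarrow x+1$ on the first share, and $x\leftarrow x+y$ share by share. Implement $x\leftarrow x+yz$ by performing, for each ordered pair $(i,j)$ and with a fresh fair bit $r$, the step

$$x_i\leftarrow x_i+r,\qquad r\leftarrow r+y_iz_j,\qquad x_j\leftarrow x_j+r.$$

At the end of a circuit, *refresh* each output bit by performing these steps without the middle gate. Then *open* it by adding all its other shares into the first.

The *control events* are the initial shares, the fresh bits, the new value after each gate, and a chain of two-input conjunctions that computes the indicator of $b\in S$ from each $o_b$. Their number is polynomial in $n$. Add the events of Example 2, taking $k$ large enough that there are at most $nk$ control events. Given the control events, let $(X,Y)$ have the distribution $\mu_S$. Call the resulting joint distribution $P$, and put

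$${\Pr}_b=P(\,\cdot\mid b\in S).$$

*Each $\Pr_b$ is a BN.* Circuit $b$ is a bijection on independent fair bits, so its final bits are independent and fair. Conditioning on $b\in S$ simply fixes $a$ of them. Generate these final bits first, and undo the gates in reverse order. This produces the shares of $t$, from which the other circuits run forward. Compute the indicators, draw $Y_b$ uniformly, and set $X=GY_b$. Each bit of another block $Y_c$ copies the corresponding bit of $Y_b$ if $c\in S$, and is a fair coin otherwise. No event has more than three parents. Since $X$ is determined by $Y_b$, we have $H(\Pr_b)\le2nk\le2\gamma m$.

*What $d$ events reveal.* Fix at most $d$ events. Each control event before the openings belongs to one party or to a step involving at most two. Let $I$ collect the parties so involved in the chosen events. Then $|I|\le2d$. The *view* of $I$ consists of all shares held by its members before the openings, and the fresh bits of steps with both parties in $I$.

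The view is independent of $(t,U_1,\dots,U_n)$. Its initial shares are uniform, because some party is outside $I$. A step within $I$ uses only the view and possibly a fresh bit. A step between $I$ and its complement adds an independent fair bit to one share in the view. A step outside $I$ leaves the view unchanged.

Now consider the refresh bits of pairs outside $I$. They make the outside shares of each output bit uniform subject to their sum, independently across output bits, given the inputs and the view. That sum is determined by the output bit and the view. So the conditional distribution of the openings and conjunctions of circuit $b$ depends only on $o_b$ and the view.

It follows that, given $(t,U_1,\dots,U_n)$, the distribution of the chosen control events depends only on the outputs of the circuits they touch. Hence, given $(t,S)$, the distribution of all the chosen events does not depend on $t$. It depends on $S$ only through the at most $d$ indices $b$ whose circuit or block $Y_b$ is touched.

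*The loss.* Let $\Pr_0$ have width at most $d$. We may assume that every $\mathcal L(\Pr_b)$ is finite. By the preceding argument,

$$\Lambda(S)=\mathbb E_P[-\log{\Pr}_0\mid t,S]$$

does not depend on $t$ and is a sum of functions of at most $d$ membership indicators. Every $S$ has positive probability, so $\Lambda$ is finite for $S\ne\emptyset$. It is then finite at $\emptyset$ as in Proposition 7.

Given $S=\emptyset$, the events $(X,Y)$ are independent of the control events and uniform on every $d$ coordinates. Replacing them by independent fair coins preserves all marginals on $d$ events. Lemma 1 therefore gives $\Lambda(\emptyset)\ge M\ge(1-2\gamma)m$.

Define $Q$ from $\Lambda$ as before. At rate $\theta$, the mean of $\Lambda(S)$ given $b\in S$, averaged over $b$, is exactly $Q_1(\theta)$, which is thus nonnegative. Since $P(b\in S)=1/L$, conditioning on $b\in S$ multiplies the probability of level $\ell$ by $L\theta_\ell$. This factor is $1$ for $\ell=0$ and at least $\ell$ for $\ell\ge1$. Under $\Pr_b$, level $0$ therefore has probability at least $1-\gamma$, and each level $\ell\ge1$ has probability at least $w_\ell$. By (5),

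$$\frac1n\sum_b\mathcal L({\Pr}_b)\ge(1-\gamma)Q_1(\theta_0)+\sum_{\ell\ge1}w_\ell Q_1(\theta_\ell)\ge(1-\gamma)Q(0)\ge(1-3\gamma)m.$$

Subtracting the entropies completes the proof. □

**Proof of Theorem 1.** Take $\gamma$ small in terms of $\varepsilon$. Propositions 1 and 2 give the first row. Propositions 1 and 3 give the Bayesian entry of the second row. Propositions 6 and 7 give the remaining Markov entries under INC, and Proposition 8 gives the lower bound in the last row under AINC.

For the Bayesian entry of the last row, width $m$ suffices to represent the LinOP, and Proposition 5 gives the lower bound. To make $q$ independent of $n$, divide a large group as evenly as possible between the two beliefs that Proposition 5 supplies for two agents. The average divergence is then at least $(\lfloor n/2\rfloor/n)(1-2\gamma)m>\varepsilon m$. Apply the proposition directly to the finitely many remaining values of $n$. □

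## 6 Conclusions

At a fixed accuracy per event, a fixed group of agents with sparse Bayesian networks always has a consensus of size linear in the number of events, provided that the consensus may be a Markov network. Its tables must grow with the group, and their optimal worst-case width is of order $\sqrt n$. Bayesian networks are efficient when the agents share a graph, and considerably more costly when they share only an ordering. When orderings conflict, there are sparse beliefs for which no Bayesian network of subexponential size improves appreciably on letting the agents take turns.

These results concern storage in explicit tables over the original events. They do not make inference in the consensus tractable, and the lower bounds do not cover hidden variables or compressed tables. We have not determined the best dependence on $\varepsilon$, or whether agents with a shared ordering can force width $\sqrt n$ under average inclusiveness alone.
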